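# On the cost of identification in ill-posed linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiable parameter of an ill-posed linear regression is the part of the coefficient vector that lies above a variance threshold. This paper determines how well it can be estimated when features and errors are Gaussian and the eigenvectors of the covariance matrix $\Sigma$ are unknown. First, a closed formula is given for the minimax risk of every parameter $\varphi(\Sigma)\beta$, in Euclidean and in prediction norm, over all models with prescribed eigenvalues and prescribed bounds on the coefficients in the eigenbasis. Nothing is assumed on the sample size, the dimension, the eigengaps or the signal-to-noise ratio. The upper and lower bounds agree up to absolute constants, and up to a constant factor in the index at which one tail sum of eigenvalues starts. Second, the upper bound is attained by a spectral filter tuned to the class. Third, the formula assigns an explicit cost to each irrelevant feature. Such features can make the identifiable parameter inestimable even when $\beta$ itself is easy to estimate.

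## 1 Introduction

Consider the linear model $y=x^\top\beta+\sigma\varepsilon$, where $x\in\mathbb R^p$ has covariance $\Sigma$. In genomics or molecular dynamics many features are strongly correlated, and many have nothing to do with the response. For this setting Finocchio and Krivobokova (2025) proposed to replace $\beta$ by an *identifiable parameter* $\beta_s$. One removes the irrelevant features, which are uncorrelated with the response and with the remaining features. One then regresses on the largest leading part of the relevant features whose condition number stays below a threshold $\tau$.

They call an algorithm *adaptive* if its population version ignores irrelevant features, and they show that Partial Least Squares (PLS) is adaptive. Their sample bound depends on the whole of $\Sigma$ and on a stability constant. It needs a large eigengap at the threshold, and it has no matching lower bound. This leaves open when $\beta_s$ can be recovered from a sample, and what the irrelevant features cost. The following example shows that the population picture can mislead.

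**Example 1 (Toy Model).** Fix $\tau\ge2$. Take three relevant Gaussian principal components with unit coefficients and variances $\tau^2$, $1+\Delta$, $1-\Delta$, where $0<\Delta\le1/2$. The parameter $\beta_s$ consists of the first two. Add $m\ge1$ irrelevant features of unit variance and rotate everything by an unknown orthogonal matrix. Let $0<\sigma\le1$ and let $m/n$ be small.

Least squares estimates $\beta$ with mean squared error of order $\sigma^2m/n$. The $m$ added features change neither $\beta_s$ nor the output of an adaptive population algorithm. Nevertheless, we show in Section 3.3 that the minimax risk for $\beta_s$ has order
$$\min\{1,\ m/(n\Delta^2)\},$$
however small $\sigma$ is. With $\Delta=n^{-1/4}$, one irrelevant feature leaves a risk of order $n^{-1/2}$, while $\sqrt n$ of them rule out consistency.

Three lines of earlier work are closest to this problem.

The first concerns supervised reduction. The model of relevant components goes back to Helland (1990), and Cook, Helland and Su (2013) derived the asymptotic variance of the envelope estimator in fixed dimension. Cook and Forzani (2019) and Castelli, Gannaz and Marteau (2024) bound the prediction error of PLS in high dimension.

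The second concerns spectral filters. For Gaussian designs with bounded signal-to-noise ratio, Kim et al. (2026) show that tuned Principal Component Regression (PCR) predicts within a constant factor of every monotone filter. Cheng (2026) gives deterministic equivalents for analytic filters. Dang, Patil and Rinaldo (2026) obtain minimax prediction rates with unknown eigenvectors under source and spectral conditions. These results concern $\beta$ itself. For $\beta_s$ there is a further difficulty, since the target moves with the eigenvectors and the rest of $\beta$ becomes a nuisance.

The third concerns eigenvectors. Wahl (2021, 2022) proved non-asymptotic lower bounds for principal subspaces by a van Trees inequality on the orthogonal group, and our lower bound builds on his method. The Cauchy-type profile of overlaps between sample and population eigenvectors is known in the proportional limit; see Ledoit and Péché (2011) and Bun, Bouchaud and Potters (2017).

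In this work we show that one explicit Cauchy kernel governs the minimax risk of every parameter $\varphi(\Sigma)\beta$ in the Gaussian model, for all finite $n$ and $p$. The main new tool is a maximal inequality for the spectral measures of a sample Gram matrix. It holds for every spectrum, with absolute constants and no logarithmic loss.

## 2 Main Results

**Assumption 1 (Linear, Gaussian).** The data $(X,\mathbf y)\in\mathbb R^{n\times p}\times\mathbb R^n$ consist of $n$ independent copies of $x\sim N(0,\Sigma)$ and $y=x^\top\beta+\sigma\varepsilon$. Here $\varepsilon\sim N(0,1)$ is independent of $x$, $\sigma>0$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$.

Write $\Lambda=\operatorname{diag}(\lambda_j)$ and $\widehat\Sigma=X^\top X/n$. Let $\beta_1,\dots,\beta_p$ be the coordinates of $\beta$ in an eigenbasis of $\Sigma$; the symbol $\beta_s$ is reserved for the identifiable vector. The signs $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

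### 2.1 On Identifiable Parameters

Choose the eigenbasis so that $\beta$ has at most one non-zero coordinate in each eigenspace. The relevant subspace is then spanned by the eigenvectors with $\beta_k\ne0$. If $\lambda_y$ is the largest relevant eigenvalue, the $\tau$-identifiable parameter of Finocchio and Krivobokova (2025) is
$$\beta_s=\varphi(\Sigma)\beta,\qquad \varphi(\lambda)=\mathbf 1\{\lambda>\lambda_y/\tau^2\}.\tag{1}$$
We allow any function $\varphi:(0,\infty)\to\mathbb R$ and put $\varphi_k=\varphi(\lambda_k)$. This also covers $\beta$, the population ridge and PCR coefficients, and the decorrelated coefficients $\Sigma^{1/2}\beta$.

Fix $a\in\{0,1\}$ and put $w_j=\lambda_j^a$ and $\|v\|_w^2=\sum_jw_jv_j^2$. The choice $a=0$ gives the Euclidean loss and $a=1$ the prediction loss.

**Definition 1.** Let $\Theta$ be the set of pairs $(O,\theta)$ with $O$ orthogonal and $|\theta_k|\le|\beta_k|$ for all $k$. The pair stands for the model with covariance $O\Lambda O^\top$, coefficients $O\theta$ and noise level $\sigma$. The *minimax risk* of $\varphi(\Sigma)\beta$ is
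$$R_n=\inf_{\widehat\vartheta}\ \sup_{(O,\theta)\in\Theta}\mathbb E\,\big\|O^\top\widehat\vartheta-\varphi(\Lambda)\theta\big\|_w^2 ,$$
where the infimum runs over all estimators.

Thus $\Theta$ contains the rotations of the given model and of its versions with weaker signal. By Fatou's lemma, the supremum does not change if $\theta$ must have the same zeros as $\beta$. For such $\theta$ and the choice (1), the target is exactly the $\tau$-identifiable parameter of the model $(O,\theta)$.

### 2.2 The Minimax Risk

**Definition 2.** The *mixing kernel* is
$$K_{jk}=\frac{\lambda_j\lambda_k}{n\{(\lambda_j-\lambda_k)^2+\eta_k^2\}},\qquad\text{where }\eta_k>0\text{ solves }\sum_{j=1}^pw_jK_{jk}=w_k .\tag{2}$$

The sum decreases strictly from $\infty$ to $0$ as $\eta_k$ grows, so $\eta_k$ is well defined. One may read $K_{jk}\beta_k^2$ as the part of the $k$-th coefficient that a sample of size $n$ displaces into direction $j$. Put
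$$\psi_j=\min_{f\in\mathbb R}\Big\{\frac{\sigma^2f^2}{n\lambda_j}+\sum_kK_{jk}\beta_k^2(f-\varphi_k)^2\Big\}
=\sum_kK_{jk}\beta_k^2\varphi_k^2-\frac{\big(\sum_kK_{jk}\beta_k^2\varphi_k\big)^2}{\sigma^2/(n\lambda_j)+\sum_kK_{jk}\beta_k^2},\tag{3}$$
and let $f_j$ be the minimizer. Finally, set
$$\Psi=\sum_{j=1}^pw_j\psi_j,\qquad T(N)=\sum_{k=1}^pw_k\varphi_k^2\beta_k^2\,\min\Big\{1,\ \frac1n\sum_{j>N}\Big(\frac{\lambda_j}{\lambda_k}\Big)^{1+a}\Big\}.$$

**Theorem 1.** *There are absolute constants $0<c<1<C$ such that, under Assumption 1, for all $n,p\ge1$, every $\varphi$ and both $a\in\{0,1\}$,*
$$c\,\{\Psi+T(Cn)\}\ \le\ R_n\ \le\ C\,\{\Psi+T(cn)\}.$$
*The upper bound is attained by an estimator $g(\widehat\Sigma)X^\top\mathbf y/n$, where the deterministic function $g$ depends on $n$, $a$, $\sigma$, $\varphi$, $(\lambda_j)$ and $(|\beta_j|)$. Moreover, $\Psi+T(cn)\le CR_{n'}$ for all $1\le n'\le cn/C$.*

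The proof is given in Appendix C. The term $T$ accounts for the part of the target that lies outside the row space of $X$, and it is the only place where the two bounds differ. They have the same order whenever
$$\sum_{j>cn}\lambda_j^{1+a}\lesssim\sum_{j>Cn}\lambda_j^{1+a}.\tag{4}$$
This holds if $p\le cn$, in which case $R_n\asymp\Psi$. It also holds for polynomially decaying eigenvalues with $p\ge3Cn$, with a constant depending on the exponent. Without (4), the last assertion of the theorem shows that the upper bound is sharp up to a constant factor in the sample size.

For the identifiable parameter, split the displaced signal according to its origin:
$$b_j^{\rm in}=\sum_{k:\varphi_k=1}K_{jk}\beta_k^2,\qquad b_j^{\rm out}=\sum_{k:\varphi_k=0}K_{jk}\beta_k^2 .$$

**Corollary 1.** *Under Assumption 1 and for the parameter (1), Theorem 1 holds with*
$$\Psi\asymp\sum_{j=1}^pw_j\min\Big\{b_j^{\rm in},\ b_j^{\rm out}+\frac{\sigma^2}{n\lambda_j}\Big\}.$$
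*Along any sequence of models satisfying (4) with $a=0$, the relative risk $R_n/\|\beta_s\|_2^2$ tends to zero if and only if $\Psi+T(cn)=o(\|\beta_s\|_2^2)$.*

Every direction, relevant or not, thus presents a choice. Discarding it loses the identifiable signal displaced into it. Keeping it admits noise and displaced non-identifiable signal. Its cost is the smaller of the two.

## 3 Applications to Algorithms

### 3.1 Irrelevant Features

With a gap at the threshold and a moderate signal-to-noise ratio, the formula simplifies.

**Corollary 2.** *Let Assumption 1 hold, let $a=0$ and $\beta_s\neq0$, and let $\lambda$ be the smallest relevant eigenvalue retained in (1). Suppose that the relevant eigenvalues not retained are at most $\lambda/2$. Suppose also that, for some $B\ge1$,*
$$\sigma^2/B\le\lambda\|\beta_s\|_2^2\le B\sigma^2,\qquad(\beta-\beta_s)^\top\Sigma(\beta-\beta_s)\le B\sigma^2 .$$
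*If at most $cn$ eigenvalues of $\Sigma$ are $\ge\lambda$, then*
$$\frac{R_n}{\|\beta_s\|_2^2}\asymp\min\Big\{1,\ \frac1n\sum_{j=1}^p\min\Big(\frac{\lambda_j}{\lambda},\frac{\lambda}{\lambda_j}\Big)\Big\}.$$
*If at least $3Cn$ eigenvalues are $\ge\lambda$, then $R_n/\|\beta_s\|_2^2\asymp1$. The implied constants depend only on $\tau$ and $B$.*

In this regime the effective rank $\operatorname{Tr}\Sigma/\|\Sigma\|_{op}$ is replaced by a two-sided count. An irrelevant feature is expensive when its variance is close to that of the signal. Features of very large variance are almost free, until their number reaches the order of $n$. By comparison, the sample bound of Finocchio and Krivobokova (2025), which needs only moment conditions, diverges as the variance of one irrelevant feature grows.

The formula is also consistent with the classical theory. Fix a model with distinct eigenvalues and a single relevant component $k$, and take $\varphi\equiv1$ and $a=0$. As $n\to\infty$, (2) gives $\eta_k\to0$ and $K_{kk}\to1$, so
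$$n\Psi\to\frac{\sigma^2}{\lambda_k}+\sum_{j\ne k}\Big\{\frac{\lambda_j}{\sigma^2}+\frac{(\lambda_j-\lambda_k)^2}{\beta_k^2\lambda_j\lambda_k}\Big\}^{-1}.$$
This is the trace of the asymptotic covariance of the envelope estimator in Cook, Helland and Su (2013).

### 3.2 Spectral and Supervised Projections

The lower bound applies to all algorithms, including PLS and sparse methods, at some point of $\Theta$. For linear methods it holds at the given model.

**Corollary 3.** *Under Assumption 1, let $\widehat\vartheta=\mathcal L(X)\mathbf y$, where $\mathcal L(XO^\top)=O\mathcal L(X)$ for all orthogonal $O$. Then the risk of $\widehat\vartheta$ at $(\Sigma,\beta)$ is at least $R_n$.*

This class contains ridge regression, gradient descent, PCR and every other fixed spectral filter, monotone or not. Under (4), the filter of Theorem 1 is therefore optimal in this class, up to a constant, on each instance. Under the same condition, no non-linear use of the response improves the order of the risk uniformly over $\Theta$.

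The weights $f_j$ from which the filter is built do not vanish on irrelevant directions. For (1) they equal $b_j^{\rm in}/\{b_j^{\rm in}+b_j^{\rm out}+\sigma^2/(n\lambda_j)\}$.

### 3.3 Toy Model

We return to Example 1, with $a=0$, $p=m+3\le cn$ and constants depending on $\tau$. The tail term vanishes.

Taking $f=\varphi_j$ in (3) gives $\Psi\lesssim m/(n\Delta^2)$, and taking $f=0$ gives $\Psi\le2$.

For the reverse inequality, (2) gives $\eta_k^2\le\lambda_k\operatorname{Tr}\Sigma/n\lesssim m/n$. Hence $K_{jk}\gtrsim1/(n\Delta^2+m)$ whenever $j$ is irrelevant and $\lambda_k=1\pm\Delta$. Both $b_j^{\rm in}$ and $b_j^{\rm out}$ are at least of this order. Summing over the $m$ irrelevant directions yields $\Psi\gtrsim m/(n\Delta^2+m)$, as claimed.

## 4 Discussion

A bound on the condition number does not by itself make a parameter estimable. In the Gaussian model, what matters is how much signal the kernel (2) carries across the threshold and into irrelevant directions.

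Three limitations remain. The upper bound uses Gaussian data, whereas the lower bound extends to any larger class of distributions. The filter is tuned to the eigenvalues and to the bounds $|\beta_k|$, and we do not study data-driven tuning. Finally, the constants are not optimized, and the sharp behaviour when about $n$ features have large variance is not resolved.

## A Spectral Measures of the Gram Matrix

Matrix norms without a subscript are operator norms. For a random variable $Y$ and a number $t$, we write $Y\prec t$ if for every $q\ge1$ one has $\|Y\|_{L^q}\le C_qt$ whenever $n\ge n_q$, with $C_q,n_q$ depending on $q$ only. Such bounds may be added and multiplied, by the inequalities of Minkowski and Hölder. Only finitely many $q$ are used, so it suffices to assume $n\ge n_0$ for an absolute constant $n_0$. The Gaussian facts (G1)–(G4) are listed in Appendix B.1.

### A.1 Head and Tail

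Let $\Sigma=\Lambda$ and write $X/\sqrt n=Z\Lambda^{1/2}$. The columns $\xi_1,\dots,\xi_p$ of $Z$ are independent $N(0,I_n/n)$. We treat the noise as one more column $\xi_0=(\varepsilon_1,\dots,\varepsilon_n)^\top/\sqrt n$, with $\lambda_0=\varphi_0=0$ and the convention $0^0=1$.

Let $0<b\le1/8$ be an absolute constant, fixed in Section A.3. Let $\rho>0$ be any number with
$$\rho^{1+a}\ge n^{-1}\textstyle\sum_{j>bn}\lambda_j^{1+a}.\tag{5}$$
As in Bartlett et al. (2020), we split the features into a head and a tail. The subscript $H$ refers to $1\le l\le n/2$ and the subscript $T$ to $l>n/2$. Put
$$A_H=Z_H\Lambda_HZ_H^\top,\quad A_T=Z_T\Lambda_TZ_T^\top,\quad\gamma=a\operatorname{Tr}\Lambda_T/n,\quad A=A_H+A_T-\gamma,$$
$$\Xi=1+\|Z_H^\dagger\|+\|A_T-\gamma\|/\rho+\|\Lambda_TZ_T^\top\|/\rho .$$
Removing the floor $\gamma$ for prediction is in the spirit of negative ridge penalties (Tsigler and Bartlett, 2023) and of Zhao (2026). Let $\mu_l$ be the spectral measure of $\xi_l$, so that $\int h\,d\mu_l=\xi_l^\top h(A)\xi_l$.

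**Lemma 1.** *We have $\Xi\prec1$. All eigenvalues of $A$ are at least $-\Xi\rho$, and at least $n/2$ of them are at most $\Xi\rho$. For all $v\in\mathbb C^n$,*
$$\|\Lambda Z^\top v\|\le2\Xi^2(\|Av\|+\rho\|v\|).\tag{6}$$

*Proof.* For a tail index $l$, at least $n/4$ indices lie in $(bn,l]$, so $\lambda_l\le4\rho$. Now $\Xi\prec1$ follows from (G2), and from (G1) with weights $\lambda_l$ and $\lambda_l^2$. The second claim is Weyl's inequality, since $A_H\succeq0$ has rank at most $n/2$. For (6), use $\Lambda_HZ_H^\top v=Z_H^\dagger\{Av-(A_T-\gamma)v\}$. ∎

### A.2 Resolvent Bounds

For $\zeta$ in the upper half-plane, let $G=(A-\zeta)^{-1}$. The law of $A$ is orthogonally invariant, so $\mathbb EG=mI_n$ for a scalar $m=m(\zeta)$. Define
$$\omega=\Phi(\zeta)=-\frac1m,\qquad\kappa(\zeta)=\frac{\mathbb E\|G-m\|_F^2}{n|m|^2}=\frac{\operatorname{Im}\omega}{\operatorname{Im}\zeta}-1 .$$
The last equality follows from $\operatorname{Im}\operatorname{Tr}G=\operatorname{Im}\zeta\,\|G\|_F^2$. For $J\subseteq\{1,\dots,p\}$, put
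$$S_J(\omega)=\frac1n\sum_{l\in J}\frac{\lambda_l^{1+a}}{|\lambda_l-\omega|^2},\qquad S=S_{\{1,\dots,p\}},\qquad S^*(\omega)=\frac1n\sum_{l=1}^p\frac{\lambda_l^2}{|\lambda_l-\omega|^2}.$$
Finally, put $\nu_l=\lambda_l\zeta/\omega$ if $a=0$, and $\nu_l=\lambda_l+\zeta-\omega$ if $a=1$. The next two lemmas follow the leave-one-out and continuity scheme that is usual for local laws.

**Lemma 2.** *There is an absolute constant $L_0\ge1$ with the following property. If $\kappa\le10^{-4}$, $|\omega|\ge L_0\rho$ and $\operatorname{Im}\omega\ge|\omega|/(2\sqrt n)$, then for all $0\le l\le p$:*

*(i) $|\zeta-\omega|\le|\omega|/20$;*

*(ii) $\|G\xi_l\|\prec|\lambda_l-\omega|^{-1}$;*

*(iii) $\kappa\lesssim S^*(\omega)$ and $\|\xi_l-(\lambda_l-\omega)G\xi_l\|^2\prec S^*(\omega)$;*

*(iv) $\displaystyle\int_{t>0}t^{a-1}\frac{|t-\nu_l|^2}{|t-\zeta|^2}\,\mu_l(dt)\prec S(\omega)$.*

*Proof.* (i) With $t_i$ the eigenvalues of $A$, we have $\kappa=\mathbb E\,n^{-1}\sum_i|t_i-\zeta+\omega|^2/|t_i-\zeta|^2$. By Lemma 1, with probability at least $1/2$, half of the $t_i$ satisfy $|t_i|\le C_1\rho$. Hence some real $t$ with $|t|\le C_1\rho$ has $|t-\zeta+\omega|\le2\sqrt\kappa\,|t-\zeta|$. This gives $|t-\zeta+\omega|\le|\omega|/49$. Take $L_0=50C_1$.

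(ii) We have $\|G\|\le1/\operatorname{Im}\zeta\lesssim\sqrt n|m|$. Let $W=\Lambda Z^\top G$, whose rows are $\lambda_l(G\xi_l)^\top$. By (6) and (i), $\|W\|\prec\sqrt n$. As a function of the standard Gaussian matrix $\sqrt nZ$, the resolvent has the following derivative in direction $E$:
$$-n^{-1/2}\{GEW+(GEW)^\top\}.\tag{7}$$
The gradient of $\|G\|_F$ thus has norm at most $2n^{-1/2}\|G\|\|W\|\prec\sqrt n|m|$. Since $\mathbb E\|G\|_F^2=n(1+\kappa)|m|^2$, (G4) gives $\|G\|_F\prec\sqrt n|m|$. The gradient of $\operatorname{Tr}G$ has norm at most $2n^{-1/2}\|W\|\|G\|_F$, so also $\operatorname{Tr}G-nm\prec\sqrt n|m|$.

Let $A_l=A-\lambda_l\xi_l\xi_l^\top$, $G_l=(A_l-\zeta)^{-1}$ and $q_l=\xi_l^\top G_l\xi_l$. The matrix $G_l-G$ has rank at most one and norm $\lesssim\sqrt n|m|$. The last two bounds therefore hold for $G_l$, which is independent of $\xi_l$. By (G3),
$$\|G_l\xi_l\|\prec|m|,\qquad q_l-m\prec|m|/\sqrt n.\tag{8}$$
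The identity $(1+\lambda_lq_l)G\xi_l=G_l\xi_l$ can be written as
$$m(\lambda_l-\omega)G\xi_l=G_l\xi_l-(q_l-m)\lambda_lG\xi_l .\tag{9}$$
Since $\lambda_l\|G\xi_l\|\le\|W\|\prec\sqrt n$, (ii) follows.

(iii) By (ii), $\|W\|_F^2\prec nS^*$. The map (7) has Hilbert–Schmidt norm at most $2n^{-1/2}\|G\|_F\|W\|_F$. So (G4) gives $\|G-m\|_F\prec|m|\sqrt{nS^*}$, and in particular $\kappa\lesssim S^*$. Next,
$$\|G_l-G\|_F=\lambda_l\|G\xi_l\|\,\|G_l\xi_l\|\prec|m|\sqrt{nS^*},$$
so (G3) gives $\|(G_l-m)\xi_l\|\prec|m|\sqrt{S^*}$. By (8) and $\lambda_l\|G\xi_l\|\le\|W\|_F$, the last term of (9) obeys the same bound. Divide (9) by $m$.

(iv) For $a=1$ this follows from (iii). Let $a=0$, so that $0\preceq A_l\preceq A$. Put $\chi=(1+\lambda_lm)/(1+\lambda_lq_l)$. Using $\zeta G_l=A_lG_l-I_n$, one finds
$$(A-\nu_l)G\xi_l=\chi\Big\{A_lG_l\xi_l+\frac{\lambda_l(q_l-m)}{m(\lambda_l-\omega)}\,\xi_l\Big\}.\tag{10}$$
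The integral in (iv) is the squared norm of $(A^\dagger)^{1/2}$ applied to (10). We bound the three ingredients.

First, let $\Pi_l$ project onto eigenvectors of the $\lfloor n/2\rfloor$ smallest eigenvalues of $A_l$. Then $\|G_l\xi_l\|\ge\|\Pi_l\xi_l\|/(|\zeta|+\Xi\rho)$, and $n\|\Pi_l\xi_l\|^2$ is chi-squared with $\lfloor n/2\rfloor$ degrees of freedom. Hence $\|G_l\xi_l\|^{-1}\prec|\omega|$. Since $\chi G_l\xi_l=m(\lambda_l-\omega)G\xi_l$, we get $\chi\prec1$.

Second, the argument for (8) and (9) applies to $A_l$ with the same $m$. Indeed, deleting a column does not increase $\Xi$ when $a=0$, and deleting two columns changes $G$ by rank at most two. Thus $\|G_l\xi_j\|\prec|\lambda_j-\omega|^{-1}$ for $j\ne l$. It follows that $\|A_l^{1/2}G_l\|_F^2=\sum_{j\ne l}\lambda_j\|G_l\xi_j\|^2\prec nS$. By (G3),
$$\|(A^\dagger)^{1/2}A_lG_l\xi_l\|\le\|A_l^{1/2}G_l\xi_l\|\prec\sqrt S .$$

Third, $\lambda_l\xi_l^\top A^\dagger\xi_l\le1$. With (8), the last term in the braces contributes $\prec\sqrt{\lambda_l/n}\,/|\lambda_l-\omega|\le\sqrt S$. ∎

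Call $\omega$ *admissible* if $|\omega|\ge L_0\rho$, $\operatorname{Im}\omega\ge|\omega|/(2\sqrt n)$ and $S^*(\omega)\le c_0$, where $c_0<1$ is a small absolute constant. If $\omega$ is admissible, so is $\omega+it$ for every $t>0$.

**Lemma 3.** *If $c_0$ is small enough, every admissible $\omega$ equals $\Phi(\zeta)$ for a unique $\zeta$ with $\kappa(\zeta)\le10^{-4}$. At this point,*
$$\mathbb E\|G\xi_l\|^2\asymp|\lambda_l-\omega|^{-2}.\tag{11}$$
*If $\omega'$ is also admissible, with associated $\zeta'$ and $\nu_l'$, then*
$$|\zeta-\zeta'|\le2|\omega-\omega'|,\qquad|\nu_l-\nu_l'|^2\lesssim\lambda_l^{2-2a}S(\omega)S(\omega')|\omega-\omega'|^2.\tag{12}$$

*Proof.* Consider the set of $t\ge0$ such that $\omega+it=\Phi(\zeta)$ for some $\zeta$ with $\kappa(\zeta)\le10^{-4}$. On the disc $|\zeta-it|\le t/2$ we have $\Phi(\zeta)-\zeta=o(t)$ and $\kappa=o(1)$ uniformly as $t\to\infty$. By Rouché's theorem, the set contains all large $t$. It is closed, because Lemma 2(i) and $\operatorname{Im}\zeta\ge\operatorname{Im}\omega/2$ give compactness. It is open, because Lemma 2(iii) improves the bound on $\kappa$ to $10^{-4}/2$ and $\Phi$ is an open map. Hence it contains $0$.

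Equation (11) follows from Lemma 2(iii) and $\mathbb E\|\xi_l\|^2=1$. The resolvent identity and $\mathbb EG=mI_n$ give
$$\omega-\omega'=(\zeta-\zeta')\Big\{1+\frac{\mathbb E\operatorname{Tr}(G-m)(G'-m')}{nmm'}\Big\},$$
and the fraction has modulus at most $\sqrt{\kappa\kappa'}$. This proves uniqueness, the first part of (12), and the second part for $a=1$. For $a=0$ we have $\zeta/\omega=1-\mathbb E\operatorname{Tr}(AG)/n$. Therefore
$$|\zeta/\omega-\zeta'/\omega'|=|\zeta-\zeta'|\,|\mathbb E\operatorname{Tr}(AGG')|/n\lesssim|\zeta-\zeta'|\sqrt{S(\omega)S(\omega')},$$
by the Cauchy–Schwarz inequality and (11). ∎

### A.3 A Maximal Inequality

Put $c_1=c_0/4$. Fix $b\le\min(1/8,1/n_0)$ and $L\ge L_0$ so that $\delta=b+1/L<c_1/2$, and let $r=L\rho$. By (5), $n^{-1}\sum_l\min\{1,(\lambda_l/t)^{1+a}\}\le\delta$ for $t\ge r$. For $0\le\lambda\le t$ we have $|\lambda_l-\lambda-it|^2\ge\max(\lambda_l,t)^2/2$. Hence
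$$S^*(\lambda+it)\le2\delta,\qquad t^{1-a}S(\lambda+it)\le2\delta\qquad(t\ge r,\ 0\le\lambda\le t).\tag{13}$$

We attach a point $\omega_k=\lambda_k+ih_k$ to each $k\in\{0,\dots,p\}$.

- If $\lambda_k\le r$, call $k$ *low* and put $h_k=r$.
- Otherwise call $k$ *high* and define $h_k$ by $\lambda_k^{1-a}S(\omega_k)=c_1$. Then $h_k<\lambda_k$ by (13).

In both cases $\lambda_k^{1-a}S(\omega_k)\le c_1$. Equation (2) reads $\lambda_k^{1-a}S(\lambda_k+i\eta_k)=1$, and its term $j=k$ shows that $\eta_k\ge\lambda_k/\sqrt n$. Thus
$$h_k\ge\eta_k\ge\lambda_k/\sqrt n\qquad(k\ge1).\tag{14}$$
All $\omega_k$ are admissible. For low $k$, use (13). For high $k$, use (14) and split the sum at $\lambda_l=2\lambda_k$ to get $S^*(\omega_k)\le2c_1+4\delta\le c_0$. Let $\zeta_k$ correspond to $\omega_k$ by Lemma 3.

For real $x>10r$, let $j(x)$ be the first index minimizing $|x-\zeta_j|$, and let $d(x)$ be the minimum. Put
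$$\omega(x)=\lambda_{j(x)}+2i\,d(x).$$
Since $d(x)\ge\operatorname{Im}\zeta_{j(x)}\ge h_{j(x)}/2$, this point lies above $\omega_{j(x)}$ and is admissible. By (12), the corresponding point $\zeta(x)$ satisfies
$$|\zeta(x)-x|\le5d(x),\qquad\operatorname{Im}\zeta(x)\ge d(x).\tag{15}$$
Define finite measures on $\mathbb R$ by
$$M_k(dt)=\mathbf 1\{t>10r\}\,t^{a-1}\,\mathbb E[\Xi^4\mu_k(dt)].$$
They satisfy $\lambda_k^{1-a}M_k(\mathbb R)\lesssim1$. For $a=0$ this uses $\lambda_k\xi_k^\top A^\dagger\xi_k\le1$.

At each $x$, think of index $l$ as voting with weight $\lambda_l^{1+a}/|\lambda_l-\omega(x)|^2$. The next theorem bounds the mass of the region in which a set of indices holds the majority.

**Theorem 2.** *For $J\subseteq\{1,\dots,p\}$, let $E_J=\{x>10r:\ S_J(\omega(x))\ge S(\omega(x))/2\}$. Then*
$$M_k(E_J)\lesssim S_J(\omega_k)\qquad\text{for all }0\le k\le p .$$

*Proof.* If $\lambda_k^{1-a}S_J(\omega_k)>c_1/4$, the bound on $M_k(\mathbb R)$ suffices. Assume the opposite. Fix $x\in E_J$ and write $\omega,\zeta,d,j$ for its associated quantities. Put $D=|\omega-\lambda_k|$.

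*Step 1: $D\ge h_k/10$.* Let $k$ be low. If $2d\ge r$, then $D\ge r$. Otherwise (15) gives $|\zeta|\ge7r$, hence $|\omega|\ge6r$, and again $D\ge r$.

Let $k$ be high and suppose that $D<h_k/10$. Then $\lambda_j\ge0.9\lambda_k$ and $\operatorname{Im}\omega\le0.1\lambda_k$, so $j$ is high. Since $x\in E_J$ and $S(\omega)\le S(\omega_j)$,
$$\lambda_k^{1-a}S_{J^c}(\omega)\le\tfrac12\cdot\tfrac{10}9\,c_1 .$$
On the other hand, $|\lambda_l-\omega|^2\le(|\lambda_l-\lambda_k|+h_k/10)^2\le1.01|\lambda_l-\omega_k|^2$ for all $l$. So the left side is at least $\tfrac34c_1/1.01$, a contradiction.

*Step 2: a weighted bound.* Put $h(t)=|t-\zeta_k|^2/|t-\zeta|^2$. We claim that
$$\textstyle\int h\,dM_k\lesssim S(\omega).\tag{16}$$
Let $\nu$ and $\nu'$ be the values of $\nu_k$ at $\omega$ and at $\omega_k$. Step 1 gives $|\omega-\omega_k|\le11D$. By (12) and Lemma 2(i),
$$|\zeta-\zeta_k|\lesssim D,\qquad|\nu-\zeta|\asymp D,\qquad|\nu'-\zeta_k|\lesssim h_k,\qquad|\nu-\nu'|^2\lesssim\lambda_k^{1-a}S(\omega)D^2 .$$
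For every $l$ we also have $|\lambda_l-\omega|\le|\lambda_l-\omega_k|(1+11D/h_k)$, so $S(\omega)\gtrsim S(\omega_k)h_k^2/D^2$. If $k$ is high, this means $h_k^2\lesssim\lambda_k^{1-a}S(\omega)D^2$.

Put $z=\zeta_k$ for high $k$ and $z=\nu'$ for low $k$. In both cases $\alpha=(z-\nu)/(\zeta-\nu)$ satisfies $|\alpha|\lesssim1$ and $|\alpha|^2\lesssim\lambda_k^{1-a}S(\omega)$. Now use
$$\frac{t-z}{t-\zeta}=(1-\alpha)\frac{t-\nu}{t-\zeta}+\alpha .$$
By Lemma 2(iv) and the bound on $M_k(\mathbb R)$, the squared $L^2(M_k)$ norm of this function is $\lesssim S(\omega)$. For high $k$ this is (16). For low $k$ we have $|\zeta_k|,|\nu'|\le2r$. Then $|t-\zeta_k|\le2|t-\nu'|$ for $t>10r$, and (16) follows as well.

*Step 3: covering.* Consider the measure
$$\pi(dt)=\frac1n\sum_{l\in J}\frac{\lambda_l^{1+a}}{|t-\zeta_k|^2}\,\mathbb E\mu_l(dt),$$
which does not depend on $x$. By (11), $\pi(\mathbb R)\asymp S_J(\omega_k)$ and $\int h\,d\pi\asymp S_J(\omega)\ge S(\omega)/2$. So (16) gives $\int h\,dM_k\lesssim\int h\,d\pi$. By (15) and $|x-\zeta_k|\ge d$,
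$$\sup_th(t)\le\Big(1+\frac{|\zeta-\zeta_k|}{d}\Big)^2\le\frac{49|x-\zeta_k|^2}{d^2}\le1225\,h(x).$$
Lemma 4 below now yields $M_k(E_J)\lesssim\pi(\mathbb R)$. ∎

## B Auxiliary Results

### B.1 Gaussian Vectors

Let $\xi,\xi_1,\xi_2,\dots$ be independent $N(0,I_n/n)$. We use four standard facts.

**(G1)** For numbers $d_l\ge0$, $\|\sum_ld_l(\xi_l\xi_l^\top-I_n/n)\|\prec(\sum_ld_l^2/n)^{1/2}+\max_ld_l$, for all $n\ge1$. This is Bernstein's inequality with a net argument; see Bartlett et al. (2020).

**(G2)** If $N\le n/2$, then $\|(\xi_1,\dots,\xi_N)^\dagger\|\prec1$; see Halko, Martinsson and Tropp (2011, Proposition 10.4).

**(G3)** For a fixed complex matrix $M$, $\|M\xi\|\prec\|M\|_F/\sqrt n$ and $\xi^\top M\xi-\operatorname{Tr}M/n\prec\|M\|_F/n$.

**(G4)** A smooth function $F$ of a standard Gaussian vector, with values in a Euclidean space, satisfies $\|F-\mathbb EF\|_{L^q}\le C_q\big\|\,\|DF\|_{HS}\big\|_{L^q}$; see Pisier (1986, Theorem 2.2).

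### B.2 A Covering Lemma

The following is a variant of the Hardy–Littlewood weak-type inequality.

**Lemma 4.** *Let $M,\pi$ be finite Borel measures on $\mathbb R$, let $E$ be a Borel set and let $B\ge1$. Suppose that for each $x\in E$ there is a function $h(t)=|t-z|^2/|t-z'|^2$, with $z,z'\notin\mathbb R$, such that $\sup h\le Bh(x)$ and $\int h\,dM\le B\int h\,d\pi$. Then $M(E)\le2B^2\pi(\mathbb R)$.*

*Proof.* Since $h\le B\min\{h,h(x)\}$,
$$\int_0^{h(x)}M(h>\ell)\,d\ell\le B^2\int_0^{h(x)}\pi(h>\ell)\,d\ell .$$
So for some $0<\ell<h(x)$, the set $I_x=\{h>\ell\}$ contains $x$ and satisfies $M(I_x)\le B^2\pi(I_x)$. This set is the intersection of the circle $\mathbb R\cup\{\infty\}$ with an open disc of the Riemann sphere, or is the whole circle. Hence it is an open arc or the whole circle.

Cover a compact subset of $E$ by a minimal finite family of such sets. Among three arcs with a common point, one lies in the union of the other two. So no point is covered more than twice. Sum over the family and use inner regularity. ∎

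### B.3 Lower Bounds

For a non-negative matrix $K'$ and a vector $\beta'$, let $\Psi(K',\beta')$ denote $\Psi$ with $K,\beta$ replaced by $K',\beta'$. The next lemma adapts the equivariant van Trees argument of Wahl (2021). Here the rotations are combined with changes of the coefficients, so that the regression vector moves in one direction only.

**Lemma 5.** *Let $0\le\beta_k'\le|\beta_k|$, and suppose that*

*(a) $n(\lambda_j-\lambda_k)^2K'_{jk}\le\lambda_j\lambda_k$ for all $j,k$;*

*(b) $\sum_jw_jK'_{jk}\le w_k$ for all $k$;*

*(c) $K'_{jk}\beta_j'^2\le\beta_k'^2$ whenever $j\ne k$ and $\beta_k'>0$.*

*Then $R_n\gtrsim\Psi(K',\beta')$.*

*Proof.* Drop the primes. Put $t_{jk}=K_{jk}\beta_k(\varphi_k-f_j)$ and $v_j=\sigma^2f_j/(n\lambda_j)$. With $0/0=0$, the first-order condition in (3) gives
$$\sum_kt_{jk}\beta_k=v_j,\qquad\sum_kt_{jk}\beta_k\varphi_k=\psi_j=\frac{n\lambda_jv_j^2}{\sigma^2}+\sum_k\frac{t_{jk}^2}{K_{jk}}.\tag{17}$$

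Draw $O$ from the Haar measure and let $\theta_k=\beta_kU_k$. The $U_k$ are independent, with a fixed smooth density $\varpi$ on $[1/2,1]$ that vanishes at the endpoints and has finite Fisher information. For each $j$, define a vector field $V_j$ on the parameter space by
$$\dot O=O\sum_{k\ne j}\frac{t_{jk}}{U_k}(e_je_k^\top-e_ke_j^\top),\qquad\dot U_j=t_{jj},\qquad\dot U_k=\frac{\theta_jt_{jk}}{\beta_kU_k}\quad(k\ne j).$$
By (17), the regression vector $O\theta$ moves with velocity $v_jOe_j$.

Take an estimator with finite Bayes risk $\mathcal R$, and let $\mathcal E=O^\top\widehat\vartheta-\varphi(\Lambda)\theta$. For fixed data, (17) gives
$$V_j\mathcal E_j=-\psi_j-\sum_{k\ne j}t_{jk}\mathcal E_k/U_k .$$
The rotational part of $V_j$ preserves the Haar measure. Integrating by parts in the parameter, and then integrating over the data, gives $\mathbb E[V_j\mathcal E_j]=-\mathbb E[\mathcal E_j\Gamma_j]$, where
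$$\Gamma_j=\sum_{k\ne j}\frac{t_{jk}}{U_k}\,\frac{\lambda_k-\lambda_j}{\sqrt{\lambda_j\lambda_k}}\,z_j^\top z_k+\frac{v_j\sqrt{\lambda_j}}{\sigma}\,z_j^\top z_0+\sum_k\frac{\partial_{U_k}\{\dot U_k\varpi(U_k)\}}{\varpi(U_k)} .$$
Here $z_k=XOe_k/\sqrt{\lambda_k}$ and $z_0=(\mathbf y-XO\theta)/\sigma$ are independent standard Gaussian vectors. The three parts are the scores of the design, of the response and of the prior.

By (a), the first part has second moment at most $4\sum_kt_{jk}^2/K_{jk}$. The second part has second moment $n\lambda_jv_j^2/\sigma^2$. In the third part, the terms $k\ne j$ are centered and independent given $U_j$. Its second moment is therefore
$$\lesssim t_{jj}^2+\sum_{k\ne j}\beta_j^2t_{jk}^2/\beta_k^2\le\sum_kt_{jk}^2/K_{jk},$$
by (b) and (c). So $\mathbb E\Gamma_j^2\lesssim\psi_j$. By (b) and the Cauchy–Schwarz inequality, also $\sum_kw_k^{-1}(\sum_jw_j|t_{jk}|)^2\le\Psi$. Therefore
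$$\Psi=\sum_jw_j\mathbb E[\mathcal E_j\Gamma_j]-\sum_k\mathbb E[\mathcal E_k/U_k]\sum_{j\ne k}w_jt_{jk}\lesssim\sqrt{\mathcal R\,\Psi}.\qquad∎$$

**Lemma 6.** *There is an absolute integer $C_2$ such that $R_n\gtrsim T(C_2n)$.*

*Proof.* We may assume that $p>C_2n$. Draw $O$ from the Haar measure and fix $\theta_k=\beta_k$. Let $Q$ be the reflection that fixes the row space of $X$ and negates its complement. The posterior is invariant under $O\mapsto QO$. By convexity, projecting an estimator onto the row space does not increase its Bayes risk.

Let $P$ be the projection onto the row space of $Z\Lambda^{(1+a)/2}$. By sign symmetry $\mathbb EP$ is diagonal, so
$$R_n\ge\sum_kw_k\varphi_k^2\beta_k^2\,(1-\mathbb EP_{kk}).$$
Moreover, $1-P_{kk}=(1+\lambda_k^{1+a}\xi_k^\top B_k^{-1}\xi_k)^{-1}$ with $B_k=\sum_{j\ne k}\lambda_j^{1+a}\xi_j\xi_j^\top$.

Put $d_j=\min(\lambda_j,\lambda_{C_2n+1})^{1+a}$ and $t=n^{-1}\sum_{j\ne k}d_j$. Then $t\ge C_2\max_jd_j$ and $t\ge n^{-1}\sum_{j>C_2n}\lambda_j^{1+a}$. For large $C_2$, (G1) gives $B_k\succeq\sum_{j\neq k}d_j\xi_j\xi_j^\top\succeq t/2$ with probability at least $1/2$. Jensen's inequality in $\xi_k$ then yields $1-\mathbb EP_{kk}\ge\frac12(1+2\lambda_k^{1+a}/t)^{-1}$. ∎

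## C Proofs

### C.1 Proofs for Section 2

*Proof of Theorem 1, upper bound.* We prove the bound with $T(bn)$. If $n<1/b$, then $T(bn)\ge b\sum_kw_k\varphi_k^2\beta_k^2$, and the zero estimator suffices. It also suffices if $\Psi=0$, since then all $\varphi_k\beta_k$ vanish. So assume that $n\ge1/b\ge n_0$ and $\Psi>0$.

For $x>10r$, let $F(x)$ be the smallest median of $f_1,\dots,f_p$ under the weights $\lambda_l^{1+a}/|\lambda_l-\omega(x)|^2$. Put $g_0(t)=\mathbf 1\{t>10r\}/t$ and define
$$\widehat\vartheta=X^\top(Fg_0)(XX^\top/n-\gamma)\,\mathbf y/n=(Fg_0)(\widehat\Sigma-\gamma)\,X^\top\mathbf y/n ,$$
where $Fg_0$ is zero on $(-\infty,10r]$. This estimator is equivariant, so we may take $O=I_p$. Its error is
$$\sigma D_0+\sum_{k\ge1}\theta_k\sqrt{\lambda_k}\,(D_k+\varphi_kD_k'),$$
where
$$D_k=\Lambda^{1/2}Z^\top\{(F-\varphi_k)g_0\}(A)\xi_k,\qquad D_k'=\Lambda^{1/2}Z^\top g_0(A)\xi_k-\lambda_k^{-1/2}e_k .$$
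The change $\xi_k\mapsto-\xi_k$ preserves $A$ and negates the $w$-inner product of the $k$-th summand with any other summand. So all cross terms have mean zero.

*The terms $D_k$.* We have $\mathbb E\|D_k\|_w^2\lesssim\int(F-\varphi_k)^2dM_k$. For $a=0$ this follows from $\|\Lambda^{1/2}Z^\top v\|^2=v^\top Av$, and for $a=1$ from (6).

Let $J(\ell)=\{j:|f_j-\varphi_k|>\ell\}$. Since $F(x)$ is a median, $|F(x)-\varphi_k|>\ell$ implies $x\in E_{J(\ell)}$. Theorem 2 gives
$$\int(F-\varphi_k)^2dM_k\lesssim\int_0^\infty2\ell\,S_{J(\ell)}(\omega_k)\,d\ell=\frac1n\sum_j\frac{\lambda_j^{1+a}(f_j-\varphi_k)^2}{|\lambda_j-\omega_k|^2}.$$
Using (14), $|\lambda_j-\omega_0|\ge\lambda_j$ and $|\theta_k|\le|\beta_k|$, we obtain
$$\sigma^2\mathbb E\|D_0\|_w^2+\sum_{k\ge1}\theta_k^2\lambda_k\mathbb E\|D_k\|_w^2\lesssim\Psi .$$

*The terms $D_k'$.* We claim that
$$\lambda_k\|D_k'\|_w^2\prec w_k\min\{1,(\rho/\lambda_k)^{1+a}\}.\tag{18}$$
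The second entry of the minimum matters only for head indices, since $\lambda_k\le4\rho$ in the tail.

Let $a=0$. The left side of (18) is $\|\Pi e_k\|^2\le1$, where $\Pi$ projects onto the eigenvectors of $\widehat\Sigma$ with eigenvalues at most $10r$. For a head index $k$ and a unit vector $v$ in the range of $\Pi$,
$$\sqrt{\lambda_k}\,|v_k|\le\Xi\,\|Z_H\Lambda_H^{1/2}v_H\|\le\Xi\,\big(\sqrt{10r}+\|A_T\|^{1/2}\big).$$
Taking the supremum over $v$ gives (18).

Let $a=1$ and put $v=g_0(A)\xi_k$. Then $\|D_k'\|_w=\|\Lambda Z^\top v-e_k\|\prec1$ by (6). For a head index $k$,
$$\|\Lambda Z^\top v-e_k\|\le\Xi\|A_Hv-\xi_k\|+\Xi\rho\|v\|\le\Xi\|Av-\xi_k\|+2\Xi^2\rho\|v\| .$$
Here $\|Av-\xi_k\|^2=\mu_k([-\Xi\rho,10r])$. So the right side is $\lesssim\Xi^2\rho\,\|(A-i\rho)^{-1}\xi_k\|$. By (6), $\lambda_k\|(A-i\rho)^{-1}\xi_k\|\le4\Xi^2$. This proves (18).

If $p>bn$, choose $\rho$ with equality in (5). The terms $D_k'$ then contribute $\lesssim T(bn)$. If $p\le bn$, choose $\rho$ so small that they contribute at most $\Psi$. ∎

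*Proof of Theorem 1, lower bound.* By Lemma 6, it remains to show that $R_n\gtrsim\Psi$. Assume $\beta_k\ge0$. The kernel (2) satisfies (a) and (b) of Lemma 5. It also satisfies $K_{jk}\le1$: use (b) if $\lambda_j\ge\lambda_k$, and $n\eta_k^2\ge\lambda_k^2$ otherwise. Only (c) may fail.

Put $m_{jk}=K_{jk}\beta_k^2$ for $k\ge1$, $m_{j0}=\sigma^2/(n\lambda_j)$ and $m_j=\sum_{k\ge0}m_{jk}$. With $\varphi_0=0$, the pairwise formula for a variance gives
$$\Psi=\sum_jw_j\sum_{0\le k<l\le p}\frac{m_{jk}m_{jl}}{m_j}(\varphi_k-\varphi_l)^2.\tag{19}$$
If some masses $m_{jk}$ are set to zero, the terms of the surviving pairs can only grow. Call $(j,k)$ *bad* if $k\notin\{0,j\}$ and $K_{jk}\beta_j^2>\beta_k^2$. Split (19) as $\Psi_1+\Psi_2+\Psi_3$ according to the following three cases.

*Pairs that do not contain $j$.* Select each index in $\{1,\dots,p\}$ independently with probability $1/2$. For selected $j$, put $\beta_j'=0$ and keep row $j$ of $K$. For the other $j$, put $\beta_j'=\beta_j$ and replace row $j$ by zero. Then (c) holds, and each term of $\Psi_1$ survives with probability at least $1/8$. For some selection, Lemma 5 gives $R_n\gtrsim\Psi_1$.

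*Pairs $\{j,k\}$ with $(j,k)$ not bad.* Replace the bad entries of $K$ by zero. Then (c) holds, and Lemma 5 gives $R_n\gtrsim\Psi_2$.

*Pairs $\{j,k\}$ with $(j,k)$ bad.* We move these terms from row $j$ to row $k$. Put $u_{jk}=w_jm_{jj}m_{jk}/m_j$ for bad $(j,k)$, and $u_{jk}=0$ otherwise. Then
$$\Psi_3=\sum_{j,k}u_{jk}(\varphi_j-\varphi_k)^2,\qquad\sum_ku_{jk}\le w_j\beta_j^2,\qquad\sum_ju_{jk}\le w_k\beta_k^2 .$$
Define $K'_{kk}=1/2$ for all $k$, and $K'_{kj}=u_{jk}/(2w_k\beta_j^2)$ for bad $(j,k)$. All other entries are zero.

The first inequality above gives (b). The second gives $K'_{kj}\le\beta_k^2/\beta_j^2<K_{jk}\le1$ for bad $(j,k)$, which implies (a) and (c). It also shows that the off-diagonal masses $u_{jk}/(2w_k)$ in row $k$ sum to at most the diagonal mass $\beta_k^2/2$. Drop the non-negative noise term in (3) and apply the pairwise formula to the remaining masses. This gives $\Psi(K',\beta)\ge\Psi_3/4$, so $R_n\gtrsim\Psi_3$.

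For the last assertion, note that the argument used only (a), (b) and $K_{jk}\le1$. Condition (a) remains true when $n$ is replaced by $n'\le n$ with the same kernel, and the noise term in (3) increases. Hence $R_{n'}\gtrsim\Psi$. Lemma 6 at sample size $n'$ gives $R_{n'}\gtrsim T(cn)$ as soon as $C_2n'\le cn$. ∎

*Proof of Corollary 1.* With $u=b_j^{\rm in}$ and $v=b_j^{\rm out}+\sigma^2/(n\lambda_j)$, equation (3) gives $\psi_j=uv/(u+v)$. This lies between $\min(u,v)/2$ and $\min(u,v)$. Under (4) we have $T(cn)\lesssim T(Cn)$, and the second claim follows. ∎

### C.2 Proofs for Section 3

*Proof of Corollary 2.* Put $d_j=\min(\lambda_j/\lambda,\lambda/\lambda_j)$ and $d=\sum_jd_j$. The zero estimator gives $R_n\le\|\beta_s\|_2^2$.

If $\lambda_j<3\lambda/4$, then $b_j^{\rm in}\le16\|\beta_s\|_2^2\lambda_j/(n\lambda)$. Otherwise $b_j^{\rm out}\le9B\sigma^2/(n\lambda_j)$. By Corollary 1, $\Psi\lesssim\|\beta_s\|_2^2\,d/n$. If at most $cn$ eigenvalues are $\ge\lambda$, then also $T(cn)\le\|\beta_s\|_2^2\,d/n$. This proves the upper bound.

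For the lower bound, split the retained components into two groups, and recall that their eigenvalues lie in $[\lambda,\tau^2\lambda]$.

- If $\eta_k\le4C\lambda_k$, then $K_{jk}\gtrsim d_j/n$ for all $j$.
- If $\eta_k>4C\lambda_k$, then $K_{jk}\le1/(2Cn)$ and $K_{jk}\le\lambda_j/(n\lambda_k)$. Since $\sum_jK_{jk}=1$, this forces $n^{-1}\sum_{j>Cn}\lambda_j/\lambda_k\ge1/2$.

One group carries half of $\|\beta_s\|_2^2$. If it is the first, then $\Psi\gtrsim\|\beta_s\|_2^2\,d/n$, because $\sigma^2/\lambda_j\ge\|\beta_s\|_2^2\,d_j/B$. If it is the second, then $T(Cn)\ge\|\beta_s\|_2^2/4$.

Finally, if at least $3Cn$ eigenvalues are $\ge\lambda$, then $T(Cn)\ge\|\beta_s\|_2^2/\tau^2$. ∎

*Proof of Corollary 3.* By equivariance, the risk at $(O,\theta)$ does not depend on $O$ and is invariant under sign changes of the $\theta_k$. By linearity it is convex in $\theta$. Its supremum over $\Theta$ is therefore its value at the given model. ∎
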